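# The Contrast Lower Bound Learns by Reverse Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

The *contrast lower bound* (COLBO) is an importance-weighted objective for learning *state-space models* (SSMs) from streaming data. With $M$ samples it lies within $\mathcal O(M^{-1})$ of the log-likelihood rate. We ask what it measures, and which models it selects, when the stream is processed at a high rate. For signals observed in white Gaussian noise, the COLBO per unit time tends to the log-likelihood rate minus $1/(2M)$ times the filter variance. This holds for every $M$, even with the best proposal. We maximise the limit over linear Gaussian SSMs of all orders. If the signal has spectral density $S_\star$, the solution is $\frac{M}{M+1}(S_\star-I/M)_+$, so every frequency with signal-to-noise ratio below $1/M$ is deleted. For Ornstein–Uhlenbeck-type signals, the resulting excess log-loss is of order $M^{-3/2}$, against $M^{-2}$ in a regular parametric family. A sharp cube-root inequality for mismatched filters shows that this law persists, with the same constant, when bounded nonlinear models are admitted. For the bootstrap proposal, water-filling is also exact at any fixed sampling rate.

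## 1 Introduction

The *importance-weighted autoencoder* (IWAE) of Burda et al. (2016) replaces an intractable log-likelihood by the expected logarithm of an importance sampling estimate. For SSMs, *variational sequential Monte Carlo* does the same with a particle filter (Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018). Mastrototaro, Müller and Olsson (2024), henceforth MMO, proposed an objective suited to data streams. At each step, $M$ states are drawn from the exact filter, moved by a proposal and weighted against the new observation. The COLBO is the long-run average of the logarithm of the mean weight. Under strong mixing, MMO prove that the COLBO and its gradient are within $\mathcal O(M^{-1})$ of the *asymptotic contrast function*, or log-likelihood rate, and its gradient. They maximise the COLBO online with their OSIWAE algorithm.

These bounds are stated per observation. In a fast stream, each observation carries little information and the contrast per observation is itself small. The bounds then do not tell us whether the bias is harmless, or which features of the signal it affects. This leads to our question: *what does the COLBO of a fast stream measure, and which model maximises it?*

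Both parts have explicit answers. At high rates the COLBO becomes a penalised likelihood, and at the true model the penalty is exactly $1/M$ times the mutual information rate between signal and observations. Over linear Gaussian models, the maximiser thresholds the signal spectrum at level $1/M$. This is the reverse water-filling rule of rate–distortion theory (Kolmogorov, 1956). The bias is therefore selective: weak components are removed altogether, however much data is available. Bounded nonlinear models do not escape the resulting loss.

The $1/M$ expansion of the IWAE gap is due to Maddison et al. (2017) and Nowozin (2018). Chérief-Abdellatif et al. (2025) prove consistency and efficiency of IWAE estimators for independent data as $M\to\infty$. We obtain a global maximiser for each finite $M$, over a nonparametric class of dynamical models. Chagneux et al. (2026) use the name COLBO for a different objective, built on backward variational kernels, which we do not study. Turner and Sahani (2011) observed that variational learning favours models for which the bound is tight. Snyder et al. (2015) analysed the weight variance that remains under the optimal proposal.

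The closest phenomenon we know is eigenvalue thresholding in linear $\beta$-VAEs (Wang and Ziyin, 2022; Ichikawa and Hukushima, 2023). There the penalty is inserted by hand, and the ordinary evidence lower bound has the same maximisers as the likelihood (Lucas et al., 2019). Here it arises from the finite sample drawn from the filter. Our proofs use classical filtering identities (Yovits and Jackson, 1955; Duncan, 1970; Weissman, 2010) and the representation of posterior covariances as Malliavin derivatives (see Zakai, 2005). To our knowledge, the limiting objective, its maximiser and the cube-root inequality are new.

Section 2 sets up the model. Section 3 contains the results for fast streams and Section 4 treats a fixed sampling rate. Section 5 gives examples. All proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

The data form an $\mathbb R^d$-valued process
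$$dY_t=H^\star_t\,dt+dW_t,\qquad Y_0=0,$$
where $W$ is a standard Brownian motion. The signal $H^\star$ is measurable, stationary and independent of $W$, with $\mathbb E|H_0^\star|^4<\infty$. The noise covariance is thus known and normalised to the identity. The symbol $\mathbb E$ always refers to the data and any auxiliary sampling. We let $(\mathcal Y_t)$ be the filtration of $Y$ and put $\hat h_t^\star=\mathbb E[H_t^\star\mid\mathcal Y_t]$.

A *model* $\theta$ consists of a stationary càdlàg Markov process $X$, with law $P_\theta$, and a signal $H_t=h(X_t)$. We consider two classes.

- $\mathsf G$ contains the centred linear Gaussian models $dX_t=AX_t\,dt+\Sigma\,dU_t$, $H_t=BX_t$, of any finite order, with $A$ Hurwitz and $U$ a Brownian motion. It includes the *null model* $H=0$.
- $\mathsf B_K$ contains the models with $|h|\le K$ and $\sup_xE_x|H_t-H_0|^2\to0$ as $t\to0$. Finite-state chains are examples, as are diffusions with bounded coefficients and bounded Lipschitz $h$.

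Define
$$g_{s,t}=\exp\Big(\int_s^tH_u\cdot dY_u-\frac12\int_s^t|H_u|^2du\Big),\qquad \phi_t(F)=\frac{P_\theta(Fg_{0,t})}{P_\theta(g_{0,t})}.$$
Thus $\phi_t$ is the model's posterior law of the whole path of $X$, given the data up to time $t$. The filter mean and variance of the signal are $\hat h_t=\phi_t(H_t)$ and $v_t=\phi_t(|H_t-\hat h_t|^2)$.

### 2.2 The asymptotic contrast function and the COLBO

The contrast and the mean filter variance are
$$\ell(\theta)=\lim_{T\to\infty}\frac1T\,\mathbb E\log P_\theta(g_{0,T}),\qquad v(\theta)=\lim_{T\to\infty}\frac1T\int_0^T\mathbb Ev_t\,dt.$$
These limits exist in $\mathsf G$. In $\mathsf B_K$ we retain only the models for which they exist. They always exist for a model that generates the data, since $\mathbb E|\hat h_t^\star|^2$ is nondecreasing by stationarity. With $\ell_\star=\lim_t\frac12\mathbb E|\hat h_t^\star|^2$, the *excess log-loss* of $\theta$ is
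$$D(\theta):=\ell_\star-\ell(\theta)=\lim_{T\to\infty}\frac1{2T}\int_0^T\mathbb E|\hat h_t-\hat h_t^\star|^2dt.\tag{1}$$
This is the Kullback–Leibler rate between the data and the model (Weissman, 2010; see also (A.2)).

Suppose that the stream is processed in blocks of length $\Delta$. This defines a discrete-time SSM. Its state is the path of $X$ on a block, its observation is the path of increments of $Y$ on that block, and its emission density is $g_{j\Delta,(j+1)\Delta}$. Its filter is a marginal of $\phi_{j\Delta}$, and its contrast per unit time is $\ell(\theta)$ for every $\Delta$.

Following MMO, we draw $M$ independent ancestors from the filter at time $j\Delta$ and extend each using a proposal $r$, which may depend on the new observation. Let $w_j^1,\dots,w_j^M$ be the importance weights, that is, transition times emission over proposal. The COLBO per unit time is
$$\ell^M_\Delta(\theta,r)=\limsup_{n\to\infty}\frac1{n\Delta}\sum_{j=0}^{n-1}\mathbb E\log\Big(\frac1M\sum_{i=1}^Mw_j^i\Big).$$
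Under MMO's assumptions, this limit of expectations agrees with their almost sure limit. We write $m_\theta$ for the bootstrap proposal, which is the model's own transition kernel.

## 3 The COLBO of a fast stream

### 3.1 The limiting objective

**Theorem 3.1.** *For every $\theta\in\mathsf G\cup\mathsf B_K$ and $M\ge1$,*
$$\lim_{\Delta\to0}\sup_r\ell_\Delta^M(\theta,r)=\lim_{\Delta\to0}\ell_\Delta^M(\theta,m_\theta)=\ell(\theta)-\frac{v(\theta)}{2M}=:\ell_0^M(\theta).$$

There is no remainder in $1/M$, and learning the proposal does not reduce the penalty. The reason is that the ancestors are drawn before the new observation is seen.

If $\theta$ generates the data, then $v(\theta)/2$ is the mutual information rate between signal and observations (Duncan, 1970). The theorem also gives $2\ell_0^2-\ell_0^1=\ell$, so the first-order jackknife of Nowozin (2018) removes the whole limiting bias with two samples.

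### 3.2 Reverse water-filling

In this section $H^\star$ is centred and has a spectral density $S_\star$. It need not be Gaussian. Let $\nu(d\omega)=d\omega/2\pi$. A *spectrum* is an integrable function $S$ with positive semidefinite Hermitian values and $S(-\omega)=\overline{S(\omega)}$. For spectra $S$ and $S'$, define
$$v(S)=\int\log\det(I+S)\,d\nu,\qquad \ell(S)=\frac12\int\operatorname{tr}\big[S(I+S)^{-1}(I+S_\star)\big]d\nu-\frac{v(S)}2,$$
$$\mathcal K(S',S)=\frac12\int\big[\operatorname{tr}R-d-\log\det R\big]d\nu,\qquad R=(I+S)^{-1}(I+S').$$
Put $\ell_0^M(S)=\ell(S)-v(S)/(2M)$. The divergence $\mathcal K$ is nonnegative and vanishes only if $S=S'$ a.e. We write $(\cdot)_+$ for the positive part of a Hermitian matrix.

**Theorem 3.2.** *Let $M\ge1$ and*
$$S_M=\frac M{M+1}\Big(S_\star-\frac IM\Big)_+ .$$

1. *If $\theta\in\mathsf G$ has signal spectral density $S$, then $\ell(\theta)=\ell(S)$ and $v(\theta)=v(S)$.*
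2. *For every spectrum $S$,*
$$\ell_0^M(S_M)-\ell_0^M(S)=\frac{M+1}M\,\mathcal K(S_M,S)+\frac12\int\operatorname{tr}\Big[\Big(\frac IM-S_\star\Big)_+S(I+S)^{-1}\Big]d\nu.\tag{2}$$
3. *The supremum of $\ell_0^M$ over $\mathsf G$ is $\ell_0^M(S_M)$. Along every maximising sequence, the spectra converge in measure to $S_M$ and the contrasts converge to $\ell(S_M)$.*
4. *The null model is a maximiser if and only if $S_\star\preceq I/M$ a.e. Otherwise no model of finite order attains the supremum.*

Even when the data come from a finite-order model, the COLBO thus prefers either no signal at all or a band-limited one.

In a regular finite-dimensional family, an $\mathcal O(M^{-1})$ gradient bias moves the maximiser by $\mathcal O(M^{-1})$ and so costs $\mathcal O(M^{-2})$ in log-loss. When the order is free, the cost is larger.

**Corollary 3.3.** *Let $d=1$, and let the data come from $\theta_\star\in\mathsf G$ with $S_\star(\omega)\sim\sigma^2\omega^{-2p}$ as $|\omega|\to\infty$, where $\sigma>0$. As $M\to\infty$,*
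$$\ell_\star-\ell(S_M)\sim\frac{p\,\sigma^{1/p}}{\pi(4p-1)}\,M^{-2+1/(2p)},\qquad v(\theta_\star)-v(S_M)\sim\frac{2p\,\sigma^{1/p}}{\pi(2p-1)}\,M^{-1+1/(2p)}.$$

### 3.3 Nonlinear models

A nonlinear model might conceivably predict almost as well as the truth while reporting a much smaller filter variance. The next theorem determines how much variance can be saved in this way.

**Assumption 3.4.** We have $d=1$, and the data come from some $\theta_\star\in\mathsf G\cup\mathsf B_K$. The centred signal has a spectral density such that $\omega^2S_\star(\omega)$ is bounded and tends to some $\sigma^2>0$ as $|\omega|\to\infty$.

This covers the Ornstein–Uhlenbeck process and every nonconstant function of an irreducible finite-state chain.

**Theorem 3.5.** *Under Assumption 3.4 there is a function $\eta$, depending only on $\theta_\star$ and $K$, such that $\eta(x)\to0$ as $x\to0$ and, for all $\theta\in\mathsf G\cup\mathsf B_K$,*
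$$v(\theta_\star)-v(\theta)\le\big(1+\eta(D(\theta))\big)\Big(\frac{24\,\sigma^2D(\theta)}{\pi^2}\Big)^{1/3}.\tag{3}$$

For $\theta_\star\in\mathsf G$, Corollary 3.3 with $p=1$ shows that neither the exponent nor the constant can be improved.

**Corollary 3.6.** *Let Assumption 3.4 hold and put $\gamma_M=\sigma M^{-3/2}/(3\pi)$. As $M\to\infty$, the following hold over $\mathsf G\cup\mathsf B_K$.*

1. *We have $\sup_\theta\ell_0^M(\theta)\le\ell_0^M(\theta_\star)+(2+o(1))\gamma_M$. Every model with $\ell_0^M(\theta)\ge\ell_0^M(\theta_\star)$ satisfies $D(\theta)\le(3\sqrt3+o(1))\gamma_M$.*
2. *If $\theta_\star\in\mathsf G$, then $\sup_\theta\ell_0^M(\theta)=\ell_0^M(\theta_\star)+(2+o(1))\gamma_M$. Any models $\theta_M$ that come within $o(M^{-3/2})$ of this supremum, linear or not, satisfy*
$$D(\theta_M)\sim\frac{\sigma}{3\pi}M^{-3/2}.$$

## 4 Water-filling at a fixed sampling rate

The form of the maximiser does not depend on passing to a limit. Consider scalar discrete-time data $Y_n=H_n^\star+V_n$, where the $V_n$ are i.i.d. standard normal. The signal is an independent centred stationary Gaussian sequence. It has spectral density $S_\star$ with respect to the uniform probability measure on the circle. We fit stable linear Gaussian SSMs of any order with unit observation noise, using the COLBO per observation and the bootstrap proposal.

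**Theorem 4.1.** *For every $M\ge1$, the COLBO depends on the model only through its signal spectral density. It extends to an $L^1$-continuous functional on all spectra, among which those of finite-order models are dense. This functional has a maximiser, and the following hold.*

1. *Every nonzero maximiser equals $\beta^{-1}(S_\star+1-\beta)_+$ for some $\beta>0$.*
2. *The null model is a maximiser if and only if $\operatorname{ess\,sup}S_\star\le\operatorname{Var}(Y_0)/M$.*
3. *Along any sequence of data laws with $\operatorname{Var}(H_0^\star)\to0$, nonzero maximisers have $\beta\to1+1/M$.*

Part 3 recovers the level of Theorem 3.2, with the maximisation now carried out before the limit.

## 5 Examples

### 5.1 Ornstein–Uhlenbeck signal

Let $dH_t^\star=-\lambda H_t^\star dt+\sigma\,dU_t$, so that $S_\star(\omega)=\sigma^2/(\lambda^2+\omega^2)$. If $M\le\lambda^2/\sigma^2$, the maximiser over $\mathsf G$ declares the stream to be pure noise. Otherwise $S_M$ is supported on $|\omega|\le\omega_M=(M\sigma^2-\lambda^2)^{1/2}$, and it retains the fraction
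$$\frac M{M+1}\cdot\frac2\pi\Big(\arctan\frac{\omega_M}\lambda-\frac{\lambda\omega_M}{M\sigma^2}\Big)$$
of the signal variance. For $\lambda=\sigma=1$, this is about $38\%$, $55\%$ and $96\%$ at $M=5$, $10$ and $1000$, respectively. The missing fraction decays only as $4\lambda/(\pi\sigma\sqrt M)$.

### 5.2 Telegraph signal

Let $H^\star$ switch between $-1$ and $1$ at rate $\lambda$. Then $S_\star(\omega)=4\lambda/(4\lambda^2+\omega^2)$ and $\sigma^2=4\lambda$. Fix $K\ge1$. By Corollary 3.6, any model in $\mathsf G\cup\mathsf B_K$ that $\ell_0^M$ prefers to the truth has excess log-loss at most $(2\sqrt{3\lambda}/\pi+o(1))M^{-3/2}$. This bound does not depend on the number of hidden states of that model.

## 6 Conclusion

On a fast stream, the COLBO is a likelihood penalised by filter variance, and the sample size $M$ acts as a spectral resolution limit. For Gaussian signals satisfying Assumption 3.4, its near-maximisers lose $\sigma M^{-3/2}/(3\pi)$ in log-loss to leading order, among linear and bounded nonlinear models alike.

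Our results concern the objective, and not the convergence of OSIWAE or of its particle implementation. Theorem 3.1 is pointwise in the model, and we have maximised before the limit only for the bootstrap proposal. For non-Gaussian data we have proved the $M^{-3/2}$ upper bound, but a matching lower bound remains open.

## Appendix A: Proofs of Section 3

The appendix has four parts.

- Section A.1 recalls standard facts about the Kalman–Bucy filter.
- Section A.2 writes each COLBO term as a filtering error and proves Theorem 3.1.
- Section A.3 proves Theorem 3.2 and Corollary 3.3.
- Section A.4 proves Theorem 3.5 and Corollary 3.6.

### A.1 The Kalman–Bucy filter

Let $\theta\in\mathsf G$ have signal spectral density $S$. We use the following facts (Kailath et al., 2000).

The posterior $\phi_t$ is Gaussian. Its covariance is deterministic and bounded by the prior covariance. Since $A$ is Hurwitz, the filter covariance of $X_t$ converges to a matrix $P$ for which $\bar A=A-PB^\top B$ is Hurwitz. The filter is therefore exponentially stable, and its mean has uniformly bounded fourth moments under our data law.

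As $t\to\infty$, $\hat h_t$ approaches in mean square the output of the time-invariant filter with transfer function $k(\omega)=B(i\omega I-\bar A)^{-1}PB^\top$. This filter whitens the model's observations:
$$(I-k)^\dagger(I-k)=(I+S)^{-1}.$$
In particular, $\ell(\theta)$ and $v(\theta)=\operatorname{tr}BPB^\top$ exist.

### A.2 Proof of Theorem 3.1

Fix $s\ge0$. Conditionally on the data, draw independent paths $X^1,\dots,X^M$ from $\phi_s$. Let $\mu$ be one of the following laws for the path after time $s$:
$$\text{(a) }\ \phi_s,\qquad \text{(b) }\ \frac1M\sum_i\delta_{X^i},\qquad \text{(c) }\ \frac1M\sum_iP_\theta(\,\cdot\mid X_s=X_s^i).$$
Then $\mathbb E\log\mu(g_{s,s+\Delta})$ is a term of the contrast in case (a), and a term of the bootstrap COLBO in case (b).

For any proposal, the conditional mean of the $i$th weight given the data and the ancestors is $P_\theta(g_{s,s+\Delta}\mid X_s=X_s^i)$. By Jensen's inequality, case (c) therefore bounds the COLBO term of every proposal from above. It suffices to show that (b) and (c) have the same asymptotics.

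For $t\in[s,s+1]$, let $\mu_t$ be $\mu$ reweighted by $g_{s,t}$ and normalised, and put $\bar h_t=\mu_t(H_t)$. In all three cases, uniformly in $s$,
$$\mathbb E\mu(|H_t|^4)+\mathbb E\mu_t(|H_t|^4)\le C,\qquad \mathbb E\mu(|H_t-H_s|^2)\to0\quad\text{as }t-s\to0.\tag{A.1}$$
In $\mathsf B_K$ this follows from the definition of the class. In $\mathsf G$ it follows from Section A.1 and three observations:

- The mean of $\mu$ is the same in all three cases.
- In case (b), $\mu_t$ is supported on the $M$ draws.
- In case (c), $\mu_t$ is a mixture of $M$ Kalman–Bucy posteriors started from the points $X_s^i$.

Itô's formula gives $\log\mu(g_{s,t})=\int_s^t\bar h_u\cdot dY_u-\frac12\int_s^t|\bar h_u|^2du$. The draws are conditionally independent of $(H^\star,W)$ given $\mathcal Y_s$. Hence
$$\mathbb E\log\mu(g_{s,t})=\frac12\int_s^t\mathbb E\big[|\hat h_u^\star|^2-|\bar h_u-\hat h_u^\star|^2\big]du.\tag{A.2}$$

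By (A.1) and (A.2),
$$\mathbb E\,\mathrm{KL}(\mu\|\mu_t)=\mathbb E\big[\log\mu(g_{s,t})-\mu(\log g_{s,t})\big]\le C(t-s).$$
Pinsker's inequality then gives $\mathbb E\|\mu_t-\mu\|_{\mathsf{TV}}^2\le C(t-s)$, where $\|\cdot\|_{\mathsf{TV}}$ is the total mass of the variation. Moreover,
$$|(\mu_t-\mu)(H_t)|^2\le\|\mu_t-\mu\|_{\mathsf{TV}}\,(\mu_t+\mu)(|H_t|^2).$$
The Cauchy–Schwarz inequality and (A.1) now show that $\mathbb E|\bar h_t-\mu(H_s)|^2\to0$ as $t-s\to0$, uniformly in $s$.

In case (a), $\mu(H_s)=\hat h_s$. In cases (b) and (c), $\mu(H_s)=M^{-1}\sum_ih(X_s^i)$. Given the data, this average has mean $\hat h_s$ and total variance $v_s/M$. Consequently,
$$\mathbb E|\bar h_t-\hat h_t^\star|^2=\mathbb E|\hat h_s-\hat h_t^\star|^2+o(1)+\begin{cases}0&\text{in case (a)},\\ \mathbb Ev_s/M&\text{in cases (b) and (c)}.\end{cases}$$
By (A.2), the terms in cases (b) and (c) fall short of the contrast term by $\Delta\,\mathbb Ev_s/(2M)+o(\Delta)$, uniformly in $s$.

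It remains to average over $s=j\Delta$. In $\mathsf G$, $v_s$ converges to $v(\theta)$. In $\mathsf B_K$, the total variation bound in case (a) and (A.1) give $\mathbb E|v_t-v_s|\to0$ uniformly as $t-s\to0$. In both classes, the long-run averages of $\mathbb Ev_{j\Delta}$ therefore tend to $v(\theta)$ as $\Delta\to0$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

*Part 1.* The function $\operatorname{tr}(k+k^\dagger)$ is $\mathcal O(\omega^{-2})$ and is the Fourier transform of $u\mapsto\operatorname{tr}Be^{\bar A|u|}PB^\top$. Fourier inversion at zero gives
$$\int\operatorname{tr}(k+k^\dagger)\,d\nu=v(\theta).$$
Also, $\det(I-k)=\det(i\omega I-A)/\det(i\omega I-\bar A)$. For $a$ and $b$ with positive real parts, the principal value of $\int\log(|i\omega+a|^2/|i\omega+b|^2)\,d\nu$ is $\operatorname{Re}(a-b)$. Summing over eigenvalues gives the Yovits–Jackson formula
$$\int\log\det(I+S)\,d\nu=\operatorname{tr}(A-\bar A)=v(\theta).$$

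Put $Q=S(I+S)^{-1}=k+k^\dagger-k^\dagger k$. Then
$$\begin{aligned}2\ell(\theta)&=\lim_{t\to\infty}\mathbb E\big[2\hat h_t\cdot H_t^\star-|\hat h_t|^2\big]=\int\operatorname{tr}\big[(k+k^\dagger)S_\star-k^\dagger k(I+S_\star)\big]d\nu\\&=\int\operatorname{tr}[Q(I+S_\star)]\,d\nu-v(\theta).\end{aligned}$$

*Part 2.* Put $\beta=1+1/M$, $Q_M=S_M(I+S_M)^{-1}$ and $E=(I/M-S_\star)_+$. We have
$$I+S_\star=\beta(I+S_M)-E,\qquad Q_ME=0,\qquad Q_M-Q=(I+S)^{-1}-(I+S_M)^{-1}.$$
With $R=(I+S)^{-1}(I+S_M)$, it follows that
$$\operatorname{tr}[(Q_M-Q)(I+S_\star)]=\beta(\operatorname{tr}R-d)+\operatorname{tr}(QE).$$
The log-determinant terms in $2\ell_0^M(S_M)-2\ell_0^M(S)$ contribute $-\beta\log\det R$. Integrating proves (2). The identity holds for every real $M>0$, and both terms on its right are nonnegative.

*Part 3.* The functionals $\ell$ and $v$ are $L^1$-continuous. Indeed, their integrands are continuous in $S$ and dominated by a multiple of $\operatorname{tr}S+\operatorname{tr}S_\star$.

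Spectra of models in $\mathsf G$ are $L^1$-dense. To see this, write $S^{1/2}$ as the Fourier transform of a real $L^2$ kernel. Truncate the kernel and delay it so that it becomes causal, noting that a delay does not change the spectrum. Then approximate it in $L^2(\mathbb R_+)$ by polynomials times $e^{-u}$, which are impulse responses of stable finite-order systems. This identifies the supremum.

For a maximising sequence with spectra $S^{(n)}$, (2) gives $\mathcal K(S_M,S^{(n)})\to0$. Hence $S^{(n)}\to S_M$ in measure. For any real $M'>0$,
$$\ell_0^{M'}(S^{(n)})\le\ell_0^{M'}(S_{M'}),\qquad \ell_0^M(S^{(n)})\ge\ell_0^M(S_{M'})-o(1).$$
Subtracting gives
$$\Big(\frac1M-\frac1{M'}\Big)\big(v(S^{(n)})-v(S_{M'})\big)\le o(1).$$
Letting $M'\to M$ from both sides shows that $v(S^{(n)})\to v(S_M)$. Therefore $\ell(S^{(n)})\to\ell(S_M)$.

*Part 4.* By (2), $S_M$ is the unique maximising spectrum. It is zero exactly when $S_\star\preceq I/M$ a.e. Since $S_\star$ is integrable, $S_M$ vanishes outside a set of finite measure. It is therefore rational only if it is zero. ∎

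*Proof of Corollary 3.3.* Put $b=\min(S_\star,1/M)$, so that $(1+S_\star)/(1+S_M)=1+b$. The formulas of Section 3.2 give
$$\ell_\star-\ell(S_M)=\frac12\int[b-\log(1+b)]\,d\nu,\qquad v(\theta_\star)-v(S_M)=\int\log(1+b)\,d\nu.$$
As $b\le1/M$, these are equivalent to $\frac14\int b^2d\nu$ and $\int b\,d\nu$, respectively.

Substitute $\omega=(\sigma^2M)^{1/(2p)}x$. Then $Mb\to\min(1,|x|^{-2p})$, dominated by $\min(1,C|x|^{-2p})$. The limit has integral $4p/(2p-1)$ and its square has integral $8p/(4p-1)$. The claims follow. ∎

### A.4 Proofs of Theorem 3.5 and Corollary 3.6

The idea is to test the positivity of the posterior covariance against a high-pass filter. The remaining terms are then controlled by the prediction error $\epsilon_t=\hat h_t-\hat h_t^\star$. Stars denote quantities computed under $\theta_\star$, and constants $C$ depend only on $\theta_\star$ and $K$.

**Step 1: evolution of the posterior covariance.** Fix a window $\mathsf T=[s,s+1]$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathsf T)$. For $s\le u,u'\le t\le s+1$, let $\tilde H_u=H_u-\phi_t(H_u)$ and
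$$c_t(u)=\phi_t(\tilde H_u\tilde H_t),\qquad\kappa_t(u,u')=\phi_t(\tilde H_u\tilde H_{u'}\tilde H_t).$$
Set these functions to zero when an argument exceeds $t$. In $\mathsf G$, $c_t$ is deterministic and $\kappa_t=0$. In $\mathsf B_K$, $|c_t|\le K^2$ and $|\kappa_t|\le2K^3$.

For a fixed path functional $F$, Itô's formula gives
$$d\phi_t(F)=\operatorname{Cov}_{\phi_t}(F,H_t)(dY_t-\hat h_t\,dt).$$
Apply this to $H_u$, $H_{u'}$ and their product. For $t\ge u\vee u'$ we obtain
$$d\operatorname{Cov}_{\phi_t}(H_u,H_{u'})=-c_t(u)c_t(u')\,dt+\kappa_t(u,u')(dY_t-\hat h_t\,dt).$$
Here $dY_t-\hat h_t\,dt=dN_t-\epsilon_t\,dt$, where the innovation process $N$ is a $(\mathcal Y_t)$-Brownian motion. Thus $\Gamma(u,u'):=\mathbb E\operatorname{Cov}_{\phi_{s+1}}(H_u,H_{u'})$ satisfies
$$\Gamma(u,u')=\mathbb Ec_{u\vee u'}(u\wedge u')-\int_{\mathsf T}\mathbb E\big[c_t(u)c_t(u')+\epsilon_t\kappa_t(u,u')\big]dt.\tag{A.3}$$

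**Step 2: a high-pass test.** Let $e_0=1$ and $e_j(u)=\sqrt2\cos(\pi j(u-s))$ be the cosine basis of $L^2(\mathsf T)$. For an integer $L\ge1$, put $a_0=1$ and $a_j=\min(1,L^2/j^2)$. Define
$$\psi(u,u')=\sum_ja_je_j(u)e_j(u'),\qquad\psi_t=\psi(t,\cdot)\mathbf 1_{[s,t]}.$$
Let $\Lambda$ be the operator given by $\Lambda e_j=(1-a_j)e_j$, so that $0\preceq\Lambda\preceq I$. For a kernel $G$, set
$$\mathcal T(G)=\int_{\mathsf T}G(u,u)\,du-\iint_{\mathsf T^2}\psi(u,u')G(u,u')\,du\,du'.$$
Then $\mathcal T(f\otimes f)=\langle f,\Lambda f\rangle\in[0,\|f\|^2]$. This implies $\mathcal T(\Gamma)\ge0$ and $|\mathcal T(\kappa_t)|\le2K^3$.

Under the true model, conditioning reduces expected variance. Hence
$$\mathcal T(\Gamma^\star)\le\sum_j(1-a_j)\rho_j,\qquad\rho_j:=\operatorname{Var}\langle e_j,H^\star\rangle,$$
where $\rho_j$ does not depend on $s$. Applying $\mathcal T$ to (A.3) gives
$$\mathcal T(\Gamma)=\int_{\mathsf T}\mathbb E\big[v_t-2\langle\psi_t,c_t\rangle-\langle c_t,\Lambda c_t\rangle-\epsilon_t\mathcal T(\kappa_t)\big]dt.$$
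The same identity holds for $\theta_\star$, with $\epsilon_t=0$. Subtract the two identities and use the convexity inequality
$$\langle c,\Lambda c\rangle-\langle c^\star,\Lambda c^\star\rangle\ge2\langle\Lambda c^\star,c-c^\star\rangle.$$
The result is
$$\int_{\mathsf T}\mathbb E(v_t^\star-v_t)\,dt\le\sum_j(1-a_j)\rho_j+\int_{\mathsf T}\Big(2\big|\mathbb E\langle\psi_t+\Lambda c_t^\star,\,c_t-c_t^\star\rangle\big|+2K^3\mathbb E|\epsilon_t|\Big)dt.\tag{A.4}$$

**Step 3: integration by parts.** Condition on $H^\star$ and on $W$ up to time $s$. Let $\nabla$ be the Malliavin derivative with respect to the increments of $W$ on $\mathsf T$. Differentiating Bayes' formula gives $\nabla_u\phi_t(F)=\operatorname{Cov}_{\phi_t}(F,H_u)$ for $u\le t$. Therefore
$$\nabla\epsilon_t=c_t-c_t^\star,\qquad\nabla_{u'}c_t^\star(u)=\kappa_t^\star(u,u').$$

In $\mathsf B_K$ this differentiation is justified for bounded $F$ as follows. The numerator and denominator of Bayes' formula are mixtures of exponentials of Wiener integrals with bounded integrands. They thus belong to $\mathbb D^{1,p}$ for every $p$. The denominator also has all negative moments, by Jensen's inequality. In $\mathsf G$, the formulas follow directly from $\hat h_t=\int_0^t\operatorname{Cov}_{\phi_t}(H_u,H_t)\,dY_u$.

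We use the duality between $\nabla$ and the Skorokhod integral, together with the $L^2$ bound on the latter (Nualart, 2006, Section 1.3). For $F\in\mathbb D^{1,2}$ and $f\in\mathbb D^{1,2}(L^2(\mathsf T))$, these give
$$|\mathbb E\langle f,\nabla F\rangle|\le(\mathbb EF^2)^{1/2}\big(\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_{\mathrm{HS}}^2\big)^{1/2}.$$
Apply this with $F=\epsilon_t$, first to the deterministic function $\psi_t$ and then to $\Lambda c_t^\star$. Since $c_t^\star$ and $\kappa_t^\star$ are bounded, removing the conditioning yields
$$\big|\mathbb E\langle\psi_t+\Lambda c_t^\star,\,c_t-c_t^\star\rangle\big|\le(\|\psi_t\|+C)(\mathbb E\epsilon_t^2)^{1/2}.$$

By symmetry of $\psi$, we have $\int_{\mathsf T}\|\psi_t\|^2dt=\frac12\sum_ja_j^2$. Insert these facts in (A.4), average over $s=0,\dots,n-1$, and apply the Cauchy–Schwarz inequality. Letting $n\to\infty$ and using (1) gives, for every $L$,
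$$v(\theta_\star)-v(\theta)\le\sum_j(1-a_j)\rho_j+\Big(2\Big(\sum_ja_j^2\Big)^{1/2}+C\Big)\sqrt{D(\theta)}.\tag{A.5}$$

**Step 4: choice of the cutoff.** Take $s=0$ and put $b_j(u)=\sqrt2\sin(\pi ju)\mathbf 1_{[0,1]}(u)$ for $j\ge1$. Its weak derivative is $\pi j\,e_j\mathbf 1_{[0,1]}$. Writing $\hat b_j$ for its Fourier transform, we get
$$(\pi j)^2\rho_j=\int\omega^2S_\star(\omega)\,|\hat b_j(\omega)|^2\,\nu(d\omega).$$
The measures $|\hat b_j|^2d\nu$ are probabilities. Their mass escapes to infinity, because $\hat b_j\to0$ pointwise and boundedly. Hence $(\pi j)^2\rho_j\to\sigma^2$.

As $L\to\infty$, it follows that
$$\sum_j(1-a_j)\rho_j\sim\frac{2\sigma^2}{3\pi^2L},\qquad\sum_ja_j^2\sim\frac{4L}3.$$
Writing $D=D(\theta)$, (A.5) becomes
$$v(\theta_\star)-v(\theta)\le(1+o(1))\Big(\frac{2\sigma^2}{3\pi^2L}+4\sqrt{\frac{LD}3}\Big),$$
where the $o(1)$ term does not depend on $\theta$.

If $D=0$, let $L\to\infty$. Otherwise take $L=\lceil(\sigma^4/(3\pi^4D))^{1/3}\rceil$. As $D\to0$, the two terms are then equivalent to one third and two thirds of $(24\sigma^2D/\pi^2)^{1/3}$. This proves (3). ∎

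*Proof of Corollary 3.6.* We have
$$\ell_0^M(\theta)-\ell_0^M(\theta_\star)=\frac{v(\theta_\star)-v(\theta)}{2M}-D(\theta).$$
It suffices to consider models for which this is nonnegative. They satisfy $D(\theta)\le v(\theta_\star)/(2M)$, which tends to zero. Write $D(\theta)=x^3\gamma_M$. By (3), uniformly over these models,
$$\ell_0^M(\theta)-\ell_0^M(\theta_\star)\le\gamma_M\big((3+o(1))x-x^3\big).\tag{A.6}$$
The function $3x-x^3$ is negative for $x>\sqrt3$. On $x\ge0$ its maximum is $2$, attained only at $x=1$. This proves part 1.

If $\theta_\star\in\mathsf G$, Theorem 3.2 and Corollary 3.3 with $p=1$ give
$$\sup_{\theta\in\mathsf G}\ell_0^M(\theta)-\ell_0^M(\theta_\star)=(3-1+o(1))\gamma_M.$$
The bound of part 1 is therefore attained. For near-maximisers, (A.6) forces $x\to1$. ∎

## Appendix B: Proof of Theorem 4.1

Here $\nu$ is the uniform probability measure on the circle. Put $f=1+S$, $f_\star=1+S_\star$ and
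$$\alpha=\int\log f\,d\nu,\qquad J=\int\frac{f_\star}f\,d\nu,\qquad\tau_0^2=\int f_\star\,d\nu=\operatorname{Var}(Y_0).$$

**Reduction to two numbers.** By the Kolmogorov–Szegő formula, the model's steady-state prediction variance for the observation is $e^\alpha$. Its prediction variance for the signal is thus $q=e^\alpha-1$. Its prediction-error filter has squared gain $e^\alpha/f$, so under the data law the prediction error has variance $\tau^2=e^\alpha J$.

Up to an additive constant, the COLBO is therefore
$$F(\tau^2,q)=\mathbb E\chi(Z,\xi),\qquad\chi(z,\xi)=\log\frac1M\sum_{i=1}^Me^{-(z-\xi_i)^2/2},$$
where $Z\sim N(0,\tau^2)$ and $\xi_i\sim N(0,q)$ are independent. Both $\alpha$ and $J$ are $L^1$-continuous in $S$, and moving-average spectra are dense by Fejér's theorem. This gives the stated extension.

The second derivatives of $\chi$ have polynomial growth. Gaussian integration by parts thus shows that $F$ is $C^1$ up to $q=0$, with $\partial_{\tau^2}F=\frac12\mathbb E\partial_z^2\chi$ and $\partial_qF=\frac12\sum_i\mathbb E\partial_{\xi_i}^2\chi$. At $q=0$,
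$$\partial_{\tau^2}F=-\frac12,\qquad\partial_qF=\frac12\Big(\tau^2\Big(1-\frac1M\Big)-1\Big).\tag{B.1}$$

**Part 1 and existence.** The function $\chi$ is strictly decreasing in each $|z-\xi_i|$. For fixed $z$ these variables are independent, and their laws increase stochastically with $|z|$. Hence $F$ is strictly decreasing in $\tau^2$. For fixed $\alpha>0$, we must therefore minimise $J$.

For $\beta>0$, the function $x\mapsto f_\star e^{-x}+\beta x$ on $x\ge0$ has the unique minimiser $x=(\log(f_\star/\beta))_+$. There is a unique $\beta=\beta(\alpha)$, continuous in $\alpha$, for which this minimiser has integral $\alpha$. So $f=\max(1,f_\star/\beta)$ is the unique minimiser of $J$ given $\alpha$.

The minimal value $J(\alpha)$ is continuous on $[0,\infty)$. For $\alpha>0$ it has the continuous subgradient $-\beta(\alpha)$, so $J'(\alpha)=-\beta(\alpha)$. Finally, Jensen's inequality in $\xi$ gives
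$$-2F\ge\alpha+J.\tag{B.2}$$
Thus $F\to-\infty$ as $\alpha\to\infty$, and a maximiser exists.

**Part 2.** The null model has $-2F=\tau_0^2$. Let $\bar\xi$ be the mean of the $\xi_i$. The variables $\xi_i-\bar\xi$ are $N(0,q(1-1/M))$ and independent of $\bar\xi$. Jensen's inequality conditionally on $(Z,\bar\xi)$ gives
$$-2F\ge\log\varrho+\frac{\tau^2+q/M}{\varrho},\qquad\varrho=1+q\Big(1-\frac1M\Big).$$

Suppose that $\bar s:=\operatorname{ess\,sup}S_\star\le\tau_0^2/M$. Since $\int f^{-1}d\nu\ge e^{-\alpha}$,
$$J=\tau_0^2-\int f_\star(1-f^{-1})\,d\nu\ge\tau_0^2-(1+\bar s)(1-e^{-\alpha}).$$
Equivalently, $\tau^2\ge(1+q)\tau_0^2-(1+\bar s)q$. Therefore
$$-2F-\tau_0^2\ge\Big(\log\varrho-\frac{\varrho-1}\varrho\Big)+\frac q\varrho\Big(\frac{\tau_0^2}M-\bar s\Big)\ge0,$$
and the null model is a maximiser.

Conversely, suppose that $E=\{S_\star>\tau_0^2/M\}$ has positive measure, and take $S=\varepsilon\mathbf 1_E$. Then
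$$q=\varepsilon\nu(E)+\mathcal O(\varepsilon^2),\qquad\tau^2=\tau_0^2+\varepsilon\int_E(\tau_0^2-f_\star)\,d\nu+\mathcal O(\varepsilon^2).$$
By (B.1), the derivative of $F$ at $\varepsilon=0$ is $\frac12\int_E(S_\star-\tau_0^2/M)\,d\nu>0$. So the null model is not a maximiser.

**Part 3.** At a maximiser, (B.2) and $J\ge e^{-\alpha}$ give
$$\alpha+e^{-\alpha}\le\alpha+J\le\tau_0^2.$$
As $\tau_0^2\to1$, this forces $q\to0$, $J\to1$ and $\tau^2\to1$.

Along the water-filling family, $d\tau^2/dq=J-\beta$. At a nonzero maximiser, the first-order condition is therefore
$$\beta=J+\frac{\partial_qF}{\partial_{\tau^2}F}.$$
By (B.1), the right-hand side tends to $1+1/M$. ∎
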